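# A Short Proof for the Characterization of Balanced Rectangles Partitions

Claude

*Autonomous unpublished manuscript*

Deuker and Friedrich characterized the instances of weighted rectangles partitioning (WRP) that have a balanced problem matrix by three forbidden pixel constellations. A short, self-contained proof of their theorem is given. It rests on two observations about the adjacency graph of the active pixels, one on a corner of an extremal cycle and one on bridges. The "single journey" in their definition of a locked pixel is understood to be connected, and an example shows that the theorem requires this reading.

**Keywords** Partition Problem, Rectangles, Balanced Matrix, Grid Graph

**Mathematics Subject Classification (2020)** 90C10, 05C50, 05C38

## 1 Problem Description

A *problem field* is an array of $p\times q$ pixels, each declared *active* or *inactive*. Its rows are numbered $1,\dots,p$ from top to bottom. A *rectangle* is the set of pixels common to an interval of rows and an interval of columns. It is *active* if all its pixels are.

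**Definition 1.** *An instance of Weighted Rectangles Partitioning (WRP) consists of a problem field and a real weight for each rectangle. It asks for a partition of the active pixels into rectangles of the largest possible total weight.*

### 1.1 Motivation

When its problem matrix is balanced, WRP can be solved by linear programming. Deuker and Friedrich [3, Theorem 1] determined the fields for which the matrix is balanced, and theirs is the only earlier proof known to us. To show that their list of obstructions is complete, they distinguish the shapes of the rectangles through a pixel. They discuss one arrangement of two squares and treat the thin rectangles by analogy.

The proof below needs no inspection of arrangements. That part is replaced by the fact that a closed walk crosses a bridge an even number of times. For the remaining fields, a single corner of a suitable cycle exhibits both the unbalancedness and the forbidden constellation. The proof uses no result of [3], no theory of balanced matrices, and no plane topology.

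### 1.2 Related Problems and Results

Theorem 1 and the notions of journeys and locked pixels are due to Deuker and Friedrich. We also take from them the two odd journeys in Lemma 1 and the idea of changing the parity of a journey by merging two steps [3, Lemmas 2–4]. They search the adjacency graph in their recognition algorithm, whereas here it carries the proof. Arguing with bridges and with an extreme corner of a cycle are standard techniques.

Berge, Chen, Chvátal, and Seow [2] survey the hypergraph of the maximal rectangles of a polyomino. Kalinowski [5] shows that the linear relaxation has an integral optimal solution when the number of rectangles in a partition is minimized. Qureshi, Shibuta, and Shikama [6, Lemma 2.1] find chords in the long cycles of a different graph associated with a polyomino without holes. None of these results is needed here.

### 1.3 Structure of this Work

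Section 2.1 introduces the problem matrix, and Section 2.2 contains the entire proof. Section 2.3 derives a recognition test. Section 3 gives two examples that clarify the relation to [3], and Section 4 concludes.

## 2 Characterizing Balanced Fields

### 2.1 IP Formulation

Let $\boldsymbol A$ be the incidence matrix with a row for each active pixel and a column for each active rectangle. With the weight vector $w$, WRP is the integer program

$$\max\{\,w^{\top}x : \boldsymbol Ax=\boldsymbol 1,\ x\text{ binary}\,\}. \tag{1}$$

**Definition 2** (Berge [1])**.** *A $\{0,1\}$ matrix is unbalanced if it has a square submatrix of odd order with exactly two ones in each row and each column. Otherwise it is balanced. The same terms apply to a problem field according to its matrix $\boldsymbol A$.*

For a balanced field, all vertices of the linear relaxation of (1) are integral [1, 4].

### 2.2 Balanced WRP Instances

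We first express Definition 2 in terms of pixels.

**Definition 3.** *A journey is a cyclic sequence $b_1,\dots,b_k$ of $k\ge3$ distinct pixels such that, for each $i$ modulo $k$, the smallest rectangle $r_i$ containing $b_i$ and $b_{i+1}$ is active and contains no other $b_j$. It is odd if $k$ is odd.*

The rectangles $r_i$ of a journey are distinct, so together with the $b_i$ they index a square submatrix of $\boldsymbol A$ with two ones in each row and column. Conversely, any such submatrix is the incidence matrix of a disjoint union of cycles. Each of these cycles of length at least three gives a journey when its rectangles are shrunk. If the order of the submatrix is odd, then one of the cycles is odd. Hence **a field is unbalanced if and only if it has an odd journey.**

Seen from a pixel $z$, every other pixel lies in one of the eight *directions* N, NE, E, SE, S, SW, W, NW. The direction is given by the signs of the two coordinate differences.

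**Definition 4.** *An inactive pixel $z$ is locked if a single journey has a pixel in each of the eight directions from $z$.*

In [3], journeys are defined directly by the submatrices above. Definition 3 describes the connected ones, except for those of order two, which are not odd and are too small to lock a pixel. Section 3 shows why the single journey in Definition 4 must be connected.

The three constellations of [3] are:

- **(a)** an active $2\times3$ or $3\times2$ rectangle;
- **(b)** two active $2\times2$ rectangles with exactly one common pixel;
- **(c)** a locked pixel.

Let $G$ be the graph on the active pixels in which two pixels are adjacent if they share a side. A *block* is an active $2\times2$ rectangle. The blocks are precisely the 4-cycles of $G$. Every other cycle has more than four pixels and is called *long*.

**Lemma 1.** *A field containing (a) or (b) has an odd journey.*

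*Proof.* Up to rotation, the constellations are the following, where numbers and bullets mark active pixels.

$$
\begin{array}{ccc}1&\bullet&2\\ \bullet&3&\bullet\end{array}
\qquad\qquad\qquad
\begin{array}{ccc}\bullet&1&\\ 2&\bullet&3\\ &5&4\end{array}
$$

In each, the numbered pixels form a journey. □

**Lemma 2.** *If a field does not contain (a) and $G$ has a long cycle, then the field has an odd journey and a locked pixel.*

*Proof.* Choose a long cycle $C$ whose pixels have the smallest sum of row numbers. Let $v$ be the leftmost pixel in the bottom row of $C$, and name the nearby positions as follows.

$$
\begin{array}{ccc}u&z&\\ v&s&t\end{array}
$$

The neighbors of $v$ on $C$ must be $u$ and $s$. If $z$ were on $C$, then $zu$ or $zs$ would be a chord, because $C$ is long. The chord would cut $C$ into two cycles with smaller sums, hence into two blocks with a common edge, and these form (a). If $z$ were active and not on $C$, then replacing $v$ by $z$ would decrease the sum. So $z$ is inactive, and $C$ must continue from $s$ to $t$.

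Now $C$ is a journey whose rectangles have two pixels each. It remains a journey when $s$ is skipped, the new rectangle being $\{v,s,t\}$. One of these two journeys is odd.

Seen from $z$, the only pixel of $C$ in direction S is $s$. The path $C-s$ therefore leads from SW to SE and avoids S. Along an edge, the direction stays the same or changes to a neighboring one on the compass. Thus the path passes through W, NW, N, NE, and E, and $z$ is locked. □

**Lemma 3.** *If a field contains neither (a) nor (b) and $G$ has no long cycle, then every journey consists of the four pixels of a block.*

*Proof.* Since (a) and (b) are absent, the blocks are pairwise disjoint, and every other active rectangle lies in one row or one column. Given a journey, join each $b_i$ to $b_{i+1}$ by a path of $G$ inside $r_i$. These paths form a closed walk.

Suppose that an edge $e$ of the walk lies in no block. Then $e$ lies on no cycle, so the walk crosses it at least twice, say in $r_i$ and in $r_j$ with $i\ne j$. Both rectangles are straight segments through $e$ that have journey pixels at their two ends and nowhere else. There is at most one such segment. Hence $r_i=r_j$, a contradiction.

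So every edge of the walk lies in a block. As the blocks are disjoint, the whole walk stays in one block. Finally, three pixels of a block do not form a journey: two of them are diagonally opposite, and their rectangle contains the third. □

**Theorem 1** (Deuker and Friedrich [3])**.** *A problem field is unbalanced if and only if it contains (a), (b), or (c).*

*Proof.* A field containing (a) or (b) is unbalanced by Lemma 1, so assume that it contains neither. If $G$ has a long cycle, then by Lemma 2 the field is unbalanced and contains (c). Otherwise, every journey has four pixels by Lemma 3. Such a journey is not odd and cannot meet eight directions, so the field is balanced and does not contain (c). □

### 2.3 Complexity of the Balancedness Test

The same proof gives a criterion that does not mention journeys or locked pixels.

**Corollary 1.** *A field is balanced if and only if its blocks are pairwise disjoint and deleting the top edge of each block turns $G$ into a forest.*

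*Proof.* The blocks are pairwise disjoint exactly when (a) and (b) are absent. By Lemma 1 we may assume that this is the case. By Lemmas 2 and 3, the field is then balanced if and only if $G$ has no long cycle.

If there is no long cycle, the deletions destroy all cycles. If there is a long cycle, it has an edge $e$ in no block, because the blocks are disjoint. Replace each deleted edge of this cycle by the other three edges of its block. The resulting closed walk uses $e$ exactly once, so the remaining graph is not a forest. □

One scan of the field and one graph search check this criterion. This recovers the running time $\mathcal O(pq)$ stated in [3, Section 2.3].

## 3 Two Examples

The fields in Figure 1 are not needed for the proof. They explain two choices made in Section 2.2.

```
# # . # # . # #
# # . # # . # #        . . # # . .
. . . . . . . .        . # # # # .
# # . z . . # #        # # . . # #
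# # . . . . # #        # # . . # #
. . . . . . . .        . # # # # .
# # . # # . # #        . . # # . .
# # . # # . # #
```

Figure 1: Two problem fields. Only the pixels marked `#` are active.

The left field is balanced by Lemma 3. Nevertheless, the journeys around its eight blocks together give a square submatrix of order 32 with two ones in each row and column. Its pixels meet all eight directions from $z$. Theorem 1 would therefore be false if a disconnected submatrix counted as a single journey.

In the right field, a cycle of $G$ passes through all 20 active pixels and turns at each of them. This even journey locks the four central pixels. No pixel is left to insert. No pixel can be skipped either, since the resulting $2\times2$ rectangle would contain an inactive pixel or a third journey pixel. Thus the splitting or merging of steps in [3, Lemma 4] does not apply to every journey that locks a pixel. The extremal choice in Lemma 2 supplies a journey to which it does apply.

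## 4 Conclusion and Possible Extensions

Once the local constellations (a) and (b) are excluded, being unbalanced and having a locked pixel are both equivalent to having a long cycle in $G$. This accounts for the whole characterization. Deuker and Friedrich also propose characterizing the fields with a perfect problem matrix. That question is not addressed here, but the graph $G$ may be a useful starting point for it.

## References

[1] Berge, C.: Balanced matrices. Mathematical Programming **2**, 19–31 (1972)

[2] Berge, C., Chen, C.C., Chvátal, V., Seow, C.S.: Combinatorial properties of polyominoes. Combinatorica **1**, 217–224 (1981)

[3] Deuker, P., Friedrich, U.: Recognizing integrality of weighted rectangles partitions. Optimization Online, version of November 25, 2024. URL `https://optimization-online.org/2021/11/8703/`

[4] Fulkerson, D.R., Hoffman, A.J., Oppenheim, R.: On balanced matrices. Mathematical Programming Study **1**, 120–132 (1974)

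[5] Kalinowski, T.: A dual of the rectangle-segmentation problem for binary matrices. Electronic Journal of Combinatorics **16**(1), R89 (2009)

[6] Qureshi, A.A., Shibuta, T., Shikama, A.: Simple polyominoes are prime. arXiv:1501.05107 (2015)
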